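\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\err}{\operatorname{err}}

\title{Short cycles and robust, optimal root finding\\ in growing random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider growing random networks in which each new vertex joins one or more older vertices. Given one unlabeled snapshot, we want a small set that contains the root with probability at least $1-\ep$. For networks with cycles, Banerjee and Huang obtained sets of size polynomial in $1/\ep$ when the largest degrees persist. We construct a centrality measure from short cycles that gives sets of size $\exp(O(\sqrt{\log(1/\ep)}))$, whether or not degrees persist. It requires only that attachment weights lie between a constant and a sublinear power of the degree, and that a new vertex has a positive chance of bringing a second edge. The weights may be unknown and chosen by an adaptive adversary. The set is determined by neighborhoods of radius $O(\log(1/\ep))$.

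For attachment by a sublinear function $f$ of the degree, we prove lower bounds against all algorithms. If some vertices bring a single edge and $f$ has bounded increments, the above size is optimal up to the constant in the exponent. If none do, the optimal size has order $\log(1/\ep)/\log\log(1/\ep)$. For $f(k)=k^\gamma$ and $m\ge2$ edges per vertex, the leading constant is $1/\min\{m-1,m(1-\gamma)\}$. Finally, cycles are necessary for robustness: in a tree, an arbitrarily small perturbation of uniform attachment rules out confidence sets of bounded size.

\medskip\noindent
\textbf{Keywords:} root finding; attachment functions; local centrality measures; persistence; robustness.\\
\textbf{MSC:} 05C82, 05C80, 60C05.
\end{abstract}

\section{Introduction}

Networks of contacts, citations or infections are usually observed long after they began to grow, and often without time stamps. \emph{Network archaeology} \cite{NK} asks what such a snapshot reveals about the past. Its basic question is whether the first vertex, called the root, can be located. For trees grown by a specified rule there is now a detailed answer. Real networks, however, have cycles, and the rule that produced them is unknown. We show that the first of these difficulties removes the second. Once a growing network has cycles, a single local procedure finds its root under weak bounds on the growth rule. In trees no procedure can do this.

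\subsection{Model definition}\label{sec:model}

Write $[n]=\{1,\dots,\lfloor n\rfloor\}$. A \emph{growing network} starts from the graph $\GG_1$ consisting of the root $1$. For $j\ge2$, the multigraph $\GG_j$ is obtained by joining a new vertex $j$ to each element of a random, finite, nonempty multiset $N_j$ of vertices in $[j-1]$. We put $\GG_\infty=\bigcup_n\GG_n$. The process is adapted to a filtration $(\FF_j)$, which may also carry hidden information such as vertex types or the decisions of an adversary.

The principal example is the \emph{attachment model} of \cite{BB21,BH}. Fix $f:\mathbb N\to(0,\infty)$ and let $m_2,m_3,\dots$ be independent copies of a positive integer random variable $m$.
\begin{itemize}
\item[(i)] Vertex $2$ is joined to vertex $1$ by $m_2$ edges.
\item[(ii)] Vertex $j\ge3$ attaches $m_j$ edges, one at a time. Each goes to $i<j$ with probability $f(\deg i)/Z$, where $Z=\sum_{l<j}f(\deg l)$. Degrees are updated after every edge.
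\end{itemize}
The case $f\equiv1$ is uniform attachment, and $m\equiv1$ gives a tree.

\subsection{Root finding, persistence and networks with cycles}\label{sec:history}

Bubeck, Devroye and Lugosi \cite{BDL} showed that uniform and linear preferential attachment trees admit confidence sets for the root whose size, or \emph{budget}, depends only on the error tolerance $\ep$. For uniform attachment trees they proved a lower bound $\exp(c\sqrt{\log(1/\ep)})$, which was matched up to the constant $c$ in \cite{ABF}. The optimal exponent for linear attachment trees was found in \cite{CCL}. For trees with a general attachment function, Banerjee and Bhamidi \cite{BB22} obtained polynomial budgets by comparing subtree sizes.

Three lines of work go beyond trees.
\begin{itemize}
\item[(i)] \emph{Degree centrality.} Under regularity conditions, the vertices of largest degree eventually stop changing exactly when $\sum_kf(k)^{-2}<\infty$ \cite{BB21}. This is called the persistent regime. Banerjee and Huang \cite{BH} proved that in this regime, for constant $m$, ranking by degree has a budget lying between two powers of $1/\ep$. In the non-persistent regime their result concerns trees, and the confidence set grows with $n$.
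\item[(ii)] \emph{Double cycles.} Briend, Calvillo and Lugosi \cite{BCL} studied two uniform models: random recursive $\ell$-dags and uniform Cooper--Frieze graphs. They observed that the root is likely to lie on two short cycles, whereas late vertices are not. This gives the budget $\exp(O(\log(1/\ep)\log\log(1/\ep)))$. They conjectured that much smaller sets suffice, proposed $\exp(O(\log(1/\ep)/\log\log(1/\ep)))$ as a target, and suggested that global statistics might be needed. They also asked for lower bounds and for preferential versions of their results.
\item[(iii)] \emph{Trees with noise.} The papers \cite{CX,DLM,BS} treat a growing tree overlaid with an independent homogeneous Erd\H{o}s--R\'enyi graph. There the extra edges carry no information about age, and that model is not covered by our assumptions.
\end{itemize}

Banerjee and Huang ask whether a purely local centrality measure can give a bounded budget in the non-persistent regime. They also ask how the budget depends on $m$, and what happens when $m$ is random \cite[Section 2]{BH}. Behind these questions is their aim of finding the root with as few assumptions on the attachment rule as possible.

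\subsection{Our contribution}

We address these questions for sublinear networks with cycles. Theorem \ref{thm:main} gives one local rule with budget $\exp(O(\sqrt{\log(1/\ep)}))$. It needs neither persistence nor any model for the attachment probabilities beyond an upper and a lower bound. In particular, it applies to both models of \cite{BCL} and goes below the target proposed there. Theorem \ref{thm:attach} identifies the optimal budget in the attachment model, and shows that Theorem \ref{thm:main} is sharp up to the constant in the exponent. Theorem \ref{thm:tree} shows that Theorem \ref{thm:main} has no analogue for trees.

The idea of detecting early vertices through pairs of short cycles is due to \cite{BCL}. Applied to one vertex at a time, it faces an obstacle: with probability $\ep$ the root receives no new edge for a time polynomial in $1/\ep$, and then looks like a late vertex. We instead use cycle lengths as a rough clock, and add its readings over a \emph{connected set} of $T$ vertices. Delaying all of the first $T$ vertices until time $e^{T}$ costs probability $e^{-cT^2}$, while only $e^{O(T)}$ vertices belong to connected sets with a comparable total. The work is to prove both statements with failure probability $e^{-T^2}$, without independence, exchangeability or a branching process embedding.

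Section \ref{sec:results} states the results. Sections \ref{sec:subgraphs} and \ref{sec:clock} give estimates on subgraphs and cycles, and Section \ref{sec:lower} sets up the lower bounds. The three theorems are proved in Sections \ref{sec:main}, \ref{sec:attach} and \ref{sec:tree}.

\medskip\noindent
\textbf{Notation.} The letters $c,C$ denote positive constants whose values may vary between occurrences. They depend only on the parameters in the assumptions in force, and on $f$ and the law of $m$ in the attachment model. Numbered constants are fixed. For a multigraph $F$, $|F|$ is its number of edges, and $F\subseteq\GG_\infty$ is understood with multiplicities.

\subsection{Assumptions on the growth rule}

Let $D_i(j)=1+\#\{l\le j:i\in N_l\}$, which is one plus the number of younger neighbors of $i$ at time $j$.

\medskip\noindent
(A1) There are $A\ge2$ and $\alpha\in[0,1)$ such that, for every $j\ge2$ and every finite multiset $S$ in $[j-1]$,
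\[
\Prob(S\subseteq N_j\mid\FF_{j-1})\le\prod_{i\in S}\frac{A\,D_i(j-1)^\alpha}{j}.
\]

\noindent
(A2) Each vertex $j$ with at least two distinct older neighbors may \emph{mark} one of them, in an $\FF_j$-measurable way, so that for some $c_0>0$,
\[
\Prob(j\text{ marks }i\mid\FF_{j-1})\ge c_0/j\qquad\text{for all }j\ge3,\ i<j.
\]

\noindent
Marks are a device for the analysis and are not observed. In the attachment model we assume instead:

\medskip\noindent
(A3) There are $A\geq 1$, $M<\infty$ and $\alpha\in[0,1)$ such that $m\le M$ and $1\le f(k)\le Ak^\alpha$ for all $k$.

\medskip\noindent
The condition $f\ge1$ is a normalization of $\inf f>0$. Under (A3), the denominator for any edge of vertex $j\geq3$ satisfies
\begin{equation}\label{eq:Z}
j-1\le Z\le 2AMj.
\end{equation}

\begin{remark}\label{rem:examples}
(a) Assumption (A3) implies (A1), with a larger $A$. Indeed, the elements of $S$ can be assigned to the edges of $j$ in at most $M^{|S|}$ ways, and $\deg i\le2MD_i(j-1)$ while $j$ attaches. If $\Prob(m\ge2)>0$, then (A2) holds as well. Let $j$ mark the target of its first edge whenever its second edge lands elsewhere, and use \eqref{eq:Z}.

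(b) This verification only uses that the weight of $i$ lies between $1$ and $A(\deg i)^\alpha$. The weights may therefore be chosen afresh at each step by an adversary who knows the whole past. Change points are included, as are fitnesses and community affinities bounded away from $0$ and $\infty$.

(c) The $\ell$-dag is the simple graph underlying the case $f\equiv1$, $m\equiv\ell$. In the Cooper--Frieze graph of \cite[Definition 2]{BCL}, vertex $j$ joins a uniform parent and, independently, each older vertex with probability $\min\{b/(j-1),1\}$, where $b>0$. Here (A1) holds with $\alpha=0$. Marking the parent whenever there is another older neighbor gives (A2).
\end{remark}

\section{Main results}\label{sec:results}

\begin{definition}
A \emph{rule with budget $K$} selects at most $K$ vertices of a finite multigraph. It may be randomized, and its law must be invariant under isomorphisms. Let $\err_n(K)$ be the infimum, over such rules, of the probability that the set selected from $\GG_n$ misses the root. The \emph{optimal budget} is
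\[
K^*(\ep)=\inf\{K:\ \limsup_{n\to\infty}\err_n(K)\le\ep\}.
\]
\end{definition}

Rules may depend on the law of the network, so lower bounds on $K^*$ hold even when the model is known.

\subsection{A local rule for general networks}

A \emph{bicycle} is a connected multigraph with all degrees at least two and with one more edge than vertices. Let $g_n(v)$ be the smallest number of edges in a bicycle of $\GG_n$ that contains $v$ and has no parallel edges, with $g_n(v)=\infty$ if there is none. For an integer $T\ge2$, define
\[
\Psi_{T,n}(v)=\min\Big\{\sum_{x\in S}g_n(x):\ v\in S,\ |S|=T,\ S\text{ is connected in }\GG_n\Big\}.
\]
Vertices with small scores are regarded as central. The score depends only on the underlying simple graph.

\begin{theorem}[General networks]\label{thm:main}
Assume (A1) and (A2). There are constants $C_*,C$, depending only on $A,\alpha,c_0$, with the following property. For every $T\ge2$, with probability at least $1-4e^{-T^2}$, simultaneously for all $n\ge e^{CT^2}$, the set
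\[
\mathcal H_{T,n}=\{v:\Psi_{T,n}(v)\le C_*T^2\}
\]
contains the vertices $1,\dots,T$ and has at most $e^{CT}$ elements. Consequently, for all $\ep\in(0,1)$,
\[
K^*(\ep)\le\exp\big(2C\sqrt{\log(4/\ep)}\big).
\]
\end{theorem}

\begin{remark}\label{rem:main}
(a) One can simply output the $\lceil e^{CT}\rceil$ vertices of smallest score. The ranking uses no information about the growth rule. The guarantee holds as soon as $n$ exceeds a power of $4/\ep$.

(b) Whether $v\in\mathcal H_{T,n}$ is decided by the ball of radius $T+C_*T^2=O(\log(4/\ep))$ around $v$. This radius does not depend on $n$.

(c) The measure is persistent. If ties are broken by a fixed order, then for every $K$ the list of the $K$ most central vertices almost surely stops changing. This is proved at the end of Section \ref{sec:main}.
\end{remark}

\subsection{The optimal budget in the attachment model}

\begin{theorem}[Attachment model]\label{thm:attach}
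Assume (A3), and let $\ep\to0$.
\begin{itemize}
\item[(i)] If $0<\Prob(m=1)<1$ and $\sup_k(f(k+1)-f(k))<\infty$, then
\[
\log K^*(\ep)\asymp\sqrt{\log(1/\ep)}.
\]
\item[(ii)] If $\Prob(m=1)=0$, then
\[
K^*(\ep)\asymp\frac{\log(1/\ep)}{\log\log(1/\ep)}.
\]
The upper bound is attained by a set determined by neighborhoods of radius two.
\item[(iii)] If $m\ge2$ is constant and $f(k)=k^{\gamma+o(1)}$ with $\gamma\in[0,1)$, then
\[
K^*(\ep)\sim\frac1\kappa\,\frac{\log(1/\ep)}{\log\log(1/\ep)},\qquad\kappa=\min\{m-1,\ m(1-\gamma)\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
(a) The form of the optimal budget is decided by whether single edges occur. The convergence of $\sum_k f(k)^{-2}$ plays no role. In view of the polynomial lower bounds of \cite{BH}, degree centrality is far from optimal for sublinear $f$ and constant $m\ge2$, even when it persists.

(b) The constant in (iii) changes form at $\gamma=1/m$. Below this value, the lower bound comes from histories that begin with a generic tree of $m$-fold edges. Above it, it comes from histories that begin with a star.

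(c) Parts (ii) and (iii) use edge multiplicities, which are part of the observation in \cite{BH}. If parallel edges are merged, Theorem \ref{thm:main} and part (i) remain valid, but we make no optimality claim when $\Prob(m=1)=0$. Linear attachment functions are not covered.
\end{remark}

\subsection{Cycles are necessary}

\begin{theorem}[Trees]\label{thm:tree}
For every $\delta\in(0,1/2)$ there is a growing tree in which
\[
\frac{1-\delta}{j-1}\le\Prob(N_j=\{i\}\mid\FF_{j-1})\le\frac1{(1-\delta)(j-1)}\qquad\text{for all }i<j,
\]
and for which $\err_n(K_n)\to1$ whenever $K_n=o(\log n)$. In particular, $K^*(\ep)=\infty$ for all $\ep<1$.
\end{theorem}

If each vertex in this example brings a second edge with any fixed positive probability, then Theorem \ref{thm:main} applies and the budget becomes finite.

\subsection{Outline of proof techniques}

\begin{enumerate}
\item A supermartingale turns (A1) into a product bound on the probability of any labeled subgraph (Lemma \ref{lem:subgraph}). Counting paths with such bounds is a standard technique for preferential attachment \cite{BR,DMM}. We need it for moments of unbounded order, so we track the cost of branch vertices.
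\item The quantity $g_n(v)$ serves as a clock for $\log v$. With few exceptions, late vertices do not lie on short bicycles (Lemma \ref{lem:late}). The readings of the first $T$ vertices have a small sum (Lemma \ref{lem:early}). For the latter, a bound on the height of a spanning tree would fail too often. We cut the tree into $T$ shallow parts and use the pigeonhole principle.
\item Every vertex with a small score is reached from a small set by a path along which $\sum\log x$ is $O(T^2)$. Lemma \ref{lem:reach} shows that such paths have only $e^{O(T)}$ endpoints. It plays the role of the partition counts used for trees in \cite{BDL,ABF}.
\item The lower bounds in Theorem \ref{thm:attach} compare histories that give the same graph and have different roots. Theorem \ref{thm:tree} follows by slowing one side of the first edge by a random factor.
\end{enumerate}

\section{Subgraph probabilities and path sums}\label{sec:subgraphs}

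Throughout this section we assume (A1). Put $a=\alpha/(1-\alpha)$ and
\[
w(i,j)=C_0\,\frac{(1+|\log(j/i)|)^a}{\max\{i,j\}}.
\]
Let $F$ be a finite loopless multigraph with vertices in $\mathbb N$. Write $w(F)$ for the product of $w$ over its edges, $k_i$ for the number of its edges whose older end is $i$, and
\[
\Delta=\Delta(F)=\sum_v(\deg_Fv-2)_+.
\]

\begin{lemma}\label{lem:subgraph}
The constant $C_0$ can be chosen so that, for every $F$,
\[
\Prob(F\subseteq\GG_\infty)\le w(F)\prod_{i:k_i\ge1}(k_i^\alpha/2)^{k_i}\le(\Delta+2)^{3\Delta}\,w(F).
\]
\end{lemma}

\begin{proof}
For an edge $e$ with ends $i_e<j_e$, set
\[
t_e=1+\log(j_e/i_e),\qquad u_e=k_{i_e}t_e^{1/(1-\alpha)},\qquad\phi_e(d)=(1+d/u_e)^{1-\alpha}.
\]
For $d\ge1$ we have $\phi_e'(d)\le\min\{u_e^{-1},u_e^{\alpha-1}d^{-\alpha}\}$ and $(d/u_e)^\alpha\le\phi_e(d)^a$. Hence
\begin{equation}\label{eq:phi}
\phi_e(d+1)-\phi_e(d)\le\min\Big\{\frac1{k_{i_e}},\frac1{t_ed^\alpha}\Big\},\qquad d^\alpha\le Ck_{i_e}^\alpha t_e^a\exp(\phi_e(d)).
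\end{equation}
Let $S_j$ be the multiset of older ends of the edges with $j_e=j$, and define
\[
X_j=\mathbf 1\{S_l\subseteq N_l\text{ for }2\le l\le j\}\,\exp\Big(\sum_{e:j_e>j}\phi_e(D_{i_e}(j))\Big).
\]
Then $X_1\le\exp(2|F|)$, and $X_j=\mathbf 1\{F\subseteq\GG_\infty\}$ for large $j$.

Fix $j$. For $i<j$, write $D_i=D_i(j-1)$, $p_i=AD_i^\alpha/j$ and
\[
x_i=\exp\Big(\sum_{e:i_e=i,\,j_e>j}[\phi_e(D_i+1)-\phi_e(D_i)]\Big)-1.
\]
By \eqref{eq:phi} the exponent is at most one. So $1+x_i\le3$ and $p_ix_i\le(2A/j)\sum_{e:i_e=i,\,j_e>j}t_e^{-1}$. Moreover,
\[
X_j=X_{j-1}\mathbf 1\{S_j\subseteq N_j\}\prod_{e:j_e=j}\exp(-\phi_e(D_{i_e}))\prod_{i<j}\big(1+x_i\mathbf 1\{i\in N_j\}\big).
\]
In the last product, bound the factors with $i\in S_j$ by $3$ and expand the others. Applying (A1) to each term, and then \eqref{eq:phi}, gives
\begin{align*}
\Ex[X_j\mid\FF_{j-1}]
&\le X_{j-1}\prod_{e:j_e=j}3p_{i_e}\exp(-\phi_e(D_{i_e}))\prod_{i<j}(1+p_ix_i)\\
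&\le X_{j-1}\Big(\prod_{e:j_e=j}\frac{Ck_{i_e}^\alpha t_e^a}{j}\Big)\exp\Big(\frac{2A}j\sum_{e:i_e<j<j_e}\frac1{t_e}\Big).
\end{align*}
Since $\sum_{i_e<j<j_e}1/j\le t_e$, the product over $j$ of the exponential factors is at most $\exp(2A|F|)$. This proves the first inequality.

For the second, a factor with $k_i\le2$ is at most one. A factor with $k_i=2+b$ and $b\ge1$ is at most $(\Delta+2)^{3b}$, and these values of $b$ sum to at most $\Delta$.
\end{proof}

Let $w^{(l)}(i,j)$ be the sum of $\prod_{s=1}^lw(x_{s-1},x_s)$ over all sequences with $x_0=i$ and $x_l=j$.

\begin{lemma}\label{lem:kernel}
For all $i,j,l\ge1$,
\begin{align}
\sum_{x\ge1}w(i,x)x^{-\theta}&\le C\theta^{-1-a}i^{-\theta},&&0<\theta\le3/4,\label{eq:schur}\\
w^{(l)}(i,j)&\le C^l\,i^{-\theta}j^{-(1-\theta)},&&1/3\le\theta\le2/3.\label{eq:walk}
\end{align}
\end{lemma}

\begin{proof}
For $x>i$, use $(1+\log(x/i))^a\le C\theta^{-a}(x/i)^{\theta/2}$. For $x\le i$, use $(1+\log(i/x))^a\le C(i/x)^{1/8}$. Summation gives \eqref{eq:schur}. The case $l=1$ of \eqref{eq:walk} holds because $(1+\log z)^a\le Cz^{1/3}$ for $z\ge1$. The general case follows by induction from \eqref{eq:schur}.
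\end{proof}

Call a path \emph{increasing} if its labels increase.

\begin{lemma}\label{lem:increasing}
There is an integer $C_1$ such that, for all integers $q,y\ge1$, the probability that $[e^y]$ contains $q$ vertex-disjoint increasing paths of $\GG_\infty$, each with $C_1y$ edges, is at most $e^{-2qy}$.
\end{lemma}

\begin{proof}
An increasing path $x_0<\dots<x_r\le e^y$ has weight at most $C^r(x_r/x_0)\prod_{s\ge1}x_s^{-1}$. The total weight of these paths is therefore at most $e^{2y}(Cy)^r/r!$. This is at most $e^{-2y}$ if $r=C_1y$ and $C_1$ is large. A union of disjoint paths has $\Delta=0$, so Lemma \ref{lem:subgraph} gives the claim.
\end{proof}

\section{Short cycles as a clock}\label{sec:clock}

\subsection{Late vertices}

For an integer $h\ge2$ and $L\ge1$, let $\EE(h,L)$ be the set of vertices $v$ that lie on a bicycle $H\subseteq\GG_\infty$ with
\[
|H|\le h\qquad\text{and}\qquad v>Le^{C_2|H|}.
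\]
Here $H$ may have parallel edges.

\begin{lemma}\label{lem:late}
Assume (A1). There are constants $C_2,C_3$ such that, for all integers $q,h\ge2$ and all $L\ge1$,
\[
\Prob(|\EE(h,L)|\ge qh)\le\big((qh)^{C_3}L^{-1/3}\big)^q.
\]
\end{lemma}

\begin{proof}
Suppose that $|\EE(h,L)|\ge qh$. We extract $q$ subgraphs, called pieces, one after another. Let $U$ be the set of vertices covered by the earlier pieces. Each piece will add fewer than $h$ vertices, so we can choose $v\in\EE(h,L)\setminus U$ and a bicycle $H$ witnessing $v\in\EE(h,L)$. Let $Q$ be the vertex set of the component of $v$ in $H-U$. The next piece $P$ consists of the edges of $H$ with an end in $Q$. Note that $v>Le^{C_2|P|}$.

Vertices of $Q$ have the same degree in $P$ as in $H$, and $\sum_{x\in H}(\deg_Hx-2)=2$. So $Q$ has at most two vertices of degree at least three, and its degrees sum to at most $2|Q|+2$. Since $Q$ is connected, at most four edges of $P$ lead to $U$. Different pieces use different pairs of vertices. Their union $F$ is thus a subgraph of $\GG_\infty$ with $\Delta(F)\le6q$.

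We claim that, for any given $U$ with $|U|\le qh$, the total weight of all possible next pieces is at most $C(qh)^4L^{-1/3}$. Call $v$ and the vertices of $Q$ of degree at least three \emph{nodes}. The piece $P$ splits into at most eight paths, possibly closed, whose ends are nodes or vertices of $U$. There are boundedly many patterns for these paths. If $|P|=s$, there are at most $s^8$ choices of their lengths and $(qh)^4$ choices of their ends in $U$.

Sum over the interior labels of each path using \eqref{eq:walk}. This costs $C^s$ in total, and lets us divide an exponent of one between the two ends of each path.
\begin{itemize}
\item If $v$ has degree at least three, give $1/2$ to every end. Each node receives at least $3/2$.
\item If $v$ has degree two, it is not the base of a closed path, since $H$ would then be a cycle. On each of the two paths at $v$, give $2/3$ to $v$ and $1/3$ to the other end. Divide the remaining paths equally. Then $v$ receives $4/3$, and every other node receives at least $1/3+1/3+1/2>1$.
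\end{itemize}
In both cases the sums over the labels of nodes other than $v$ converge, and vertices of $U$ contribute factors at most one. The total weight is at most
\[
C(qh)^4\sum_{s\ge1}s^8C^s\sum_{v>Le^{C_2s}}v^{-4/3}\le C(qh)^4L^{-1/3},
\]
provided $C_2$ is large. This proves the claim.

By Lemma \ref{lem:subgraph}, summing over the pieces from last to first, the probability in question is at most $(6q+2)^{18q}\big(C(qh)^4L^{-1/3}\big)^q$.
\end{proof}

\subsection{Early vertices}

\begin{lemma}\label{lem:early}
Assume (A1) and (A2). There is an integer $C_*$ such that, for every $T\ge2$, with probability at least $1-2e^{-T^2}$,
\[
\sum_{i=1}^Tg_n(i)\le C_*T^2\qquad\text{for all }n\ge e^{C_*T^2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: waiting for marks.} For $i\le T$, let $J_i$ be the $(2T+1)$-th vertex $j>T$ that marks $i$, with $J_i=\infty$ if there is none. For $j>T$, let $V_j=\#\{i\le T:J_i\ge j\}$, which is $\FF_{j-1}$-measurable. Let $I_j$ be the indicator that $j$ marks one of these $V_j$ vertices. A vertex makes at most one mark, so (A2) gives
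\[
\Ex[e^{-I_j}\mid\FF_{j-1}]\le\exp(-c_0V_j/(2j)).
\]
Thus $\exp\sum_{j=T+1}^n(c_0V_j/(2j)-I_j)$ is a supermartingale. Since $\sum_jI_j\le T(2T+1)\le3T^2$, Markov's inequality shows that $\sum_{j>T}V_j/j\le8T^2/c_0$ with probability at least $1-e^{-T^2}$. Also
\[
\sum_{j>T}\frac{V_j}j=\sum_{i\le T}\sum_{j=T+1}^{J_i}\frac1j\ge\sum_{i\le T}\log\frac{J_i}{T+1}.
\]
On this event, the integers $y_i=\max\{T,\lceil\log J_i\rceil\}$ therefore satisfy
\begin{equation}\label{eq:sumy}
\sum_{i\le T}y_i\le CT^2.
\end{equation}

\textbf{Step 2: cutting a spanning tree.} Let the parent of $j\ge2$ be the smallest element of $N_j$ that $j$ has not marked. This defines a spanning tree $\mathcal T$ rooted at $1$. By Lemma \ref{lem:increasing}, outside an event of probability $\sum_{y\ge T}e^{-2Ty}\le e^{-T^2}$, there is no integer $y\ge T$ for which $[e^y]$ contains $T$ disjoint increasing paths with $C_1y$ edges.

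Then, for each $y\ge T$, the restriction of $\mathcal T$ to $[e^y]$ can be partitioned into at most $T$ subtrees of height at most $C_1y$. Indeed, while the remaining tree has height at least $C_1y$, take a deepest vertex and remove the subtree of its ancestor $C_1y$ generations up. Each removed subtree has height $C_1y$ and contains an increasing path of that length. So there are at most $T-1$ removals, and what is left has smaller height.

\textbf{Step 3: closing cycles.} Fix $i\le T$ and use the partition for $y=y_i$. At least $2T+1$ vertices of $[e^{y_i}]$ mark $i$, so three of them lie in one subtree $Q$. Their edges to $i$ are not edges of $\mathcal T$, and are not parallel to any.

If $i\notin Q$, take the smallest subtree of $Q$ containing these three vertices and add their three edges to $i$. If $i\in Q$, take the smallest subtree containing $i$ and two of them, and add their two edges to $i$. Either way we obtain a bicycle through $i$, without parallel edges, having at most $3C_1y_i+3$ edges. It lies in $\GG_n$ once $n\ge e^{y_i}$. Now apply \eqref{eq:sumy}.
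\end{proof}

\section{A common approach to budget lower bounds}\label{sec:lower}

This section concerns the attachment model. As in \cite{BDL}, it suffices to prove a lower bound at one convenient time.

\begin{lemma}\label{lem:monotone}
For $n\ge L\ge2$ we have $\err_n(K)\ge\err_L(K)$.
\end{lemma}

\begin{proof}
The evolution after time $L$ depends only on the degrees. Given the unlabeled graph $\GG_L$, we can therefore simulate it up to time $n$, apply a rule for $\GG_n$, and discard the simulated vertices. This rule for $\GG_L$ has the same error.
\end{proof}

A \emph{history} $H$ of length $L$ lists, for $2\le j\le L$, the number $m_j$ and the ordered targets of the edges of $j$. Put $m_1=m_2$, so that $m_v$ is the initial degree of $v$ for every $v$. Grouping the numerators of the attachment probabilities by target gives
\begin{equation}\label{eq:history}
\Prob(H)=\prod_{j=2}^L\Prob(m=m_j)\ \prod_{v=1}^L\prod_{d=m_v}^{\deg v-1}f(d)\ \prod_e\frac1{Z_e}.
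\end{equation}
Here $\deg v$ is the final degree, $e$ runs over the edges brought by vertices $3,\dots,L$, and $Z_e$ is the denominator when $e$ is attached.

For a rule with budget $K$, let $\pi_H(v)$ be the probability that it selects $v$ from the graph of $H$. Then $\sum_v\pi_H(v)\le K$, so
\begin{equation}\label{eq:miss}
\sum_{v\in S}(1-\pi_H(v))\ge1\qquad\text{whenever }|S|\ge K+1.
\end{equation}

\section{General networks: Proof of Theorem \ref{thm:main}}\label{sec:main}

Fix $B\ge1$ and $T\ge2$. Call a self-avoiding path $x_0,\dots,x_k$ \emph{cheap} if
\[
0\le k\le T\qquad\text{and}\qquad\sum_{s=1}^k\log x_s\le BT^2.
\]
The label of the starting vertex is not counted. Let $R(u)$ be the set of endpoints of cheap paths in $\GG_\infty$ that start at $u$.

\begin{lemma}\label{lem:reach}
Assume (A1). For every $B\ge1$ there is $C_B$ such that, for all $T\ge2$,
\[
\Prob\Big(\sup_{u\ge1}|R(u)|>e^{C_BT}\Big)\le e^{-T^2}.
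\]
\end{lemma}

\begin{proof}
\textbf{Step 1: total weight.} On a cheap path, $1\le e^{BT/2}\prod_{s\ge1}x_s^{-1/(2T)}$. Fix $x_0$ and $k$, insert this bound, and sum over $x_k,x_{k-1},\dots,x_1$ in turn. For the $r$-th sum use \eqref{eq:schur} with $\theta=r/(2T)\le1/2$. The total weight is at most
\[
e^{BT/2}\prod_{r=1}^kC(2T/r)^{1+a}\le e^{BT/2}C^k(T^k/k!)^{1+a}.
\]
Since $T^k/k!\le e^T$, the total weight of all cheap paths from any fixed vertex is at most $e^{bT}$, where $b=b(B)$.

\textbf{Step 2: a fixed starting point.} Suppose that $|R(u)|\ge N\ge2(1+T^2)$. Start from $U=\{u\}$ and repeat the following $T$ times. Choose $z\in R(u)\setminus U$ and a cheap path from $u$ to $z$. Keep the segment that starts at its last visit to $U$, and add the vertices of this segment to $U$.

Each segment is cheap, and always $|U|\le1+T^2$. So at least $(N/2)^T$ different sequences of segments arise. The union of the segments in a sequence is a tree with $\Delta\le T$. By Lemma \ref{lem:subgraph} and Step 1, the expected number of such sequences in $\GG_\infty$ is at most
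\[
(T+2)^{3T}\big((1+T^2)e^{bT}\big)^T\le e^{b'T^2}
\]
for some $b'=b'(B)\ge1$. Markov's inequality now gives, for every $s\ge0$,
\begin{equation}\label{eq:fixedu}
\Prob\big(|R(u)|\ge2e^{(b'+s)T}\big)\le e^{-sT^2}.
\end{equation}

\textbf{Step 3: all starting points.} Let $B'\ge B$. By Lemma \ref{lem:subgraph}, the probability that some $u>e^{B'T^2}$ has two distinct neighbors in $[e^{BT^2}]$ is at most
\[
Ce^{2BT^2}\sum_{u>e^{B'T^2}}\frac{(1+\log u)^{2a}}{u^2}.
\]
Choose $B'=B'(B)$ so that this is at most $e^{-T^2}/2$. Outside this event, for each $u>e^{B'T^2}$ there is $x\le e^{BT^2}$ with $R(u)\subseteq\{u\}\cup R(x)$. It remains to apply \eqref{eq:fixedu}, with $s=B'+2$, to every $u\le e^{B'T^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $[T]$ is connected. By Lemma \ref{lem:early}, with probability at least $1-2e^{-T^2}$ we have $[T]\subseteq\mathcal H_{T,n}$ for all $n\ge e^{C_*T^2}$.

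Apply Lemma \ref{lem:late} with $q=T$, $h=C_*T^2$ and $L=e^{C_4T}$. Here $C_4$ is chosen so that $(qh)^{C_3}L^{-1/3}\le e^{-T}$ for all $T\ge2$. With probability at least $1-e^{-T^2}$, the set $\EE=\EE(h,L)$ has fewer than $C_*T^3$ elements. Put $B=\max\{1,C_4+C_2C_*\}$. By Lemma \ref{lem:reach}, with probability at least $1-e^{-T^2}$ we have $|R(u)|\le e^{C_BT}$ for all $u$. Suppose that all three events occur.

Let $v\in\mathcal H_{T,n}$, and let $S$ be a set attaining its score. Every $x\in S$ has $g_n(x)\le h$. If also $x\notin\EE$, then $\log x\le C_4T+C_2g_n(x)$. Hence
\begin{equation}\label{eq:cheap}
\sum_{x\in S\setminus\EE}\log x\le BT^2.
\end{equation}
By averaging, some $x_0\in S$ has $g_n(x_0)\le C_*T$. Either $x_0\in\EE$ or $x_0\le e^{BT}$.

Take a path in $S$ from $x_0$ to $v$. Let $u$ be its last vertex in $\EE$, or let $u=x_0$ if it avoids $\EE$. By \eqref{eq:cheap}, the part from $u$ to $v$ is cheap. Thus $v\in R(u)$ for some $u\in\EE\cup[e^{BT}]$, and for every $n$,
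\[
|\mathcal H_{T,n}|\le(C_*T^3+e^{BT})e^{C_BT}\le e^{CT}.
\]
The bound on $K^*(\ep)$ follows on taking $T=\lceil\sqrt{\log(4/\ep)}\,\rceil$.
\end{proof}

We can now justify Remark \ref{rem:main}(c). The score of each vertex is nonincreasing in $n$ and takes values in $\mathbb N\cup\{\infty\}$. By Lemma \ref{lem:early}, with its parameter tending to infinity, every vertex almost surely reaches a finite final score. By Lemma \ref{lem:late} with $L\to\infty$, only finitely many final scores lie below any given level. Choose a level with at least $K$ final scores below it. Once these scores have been reached, the first $K$ places in the ranking no longer change.

\section{Attachment model: Proof of Theorem \ref{thm:attach}}\label{sec:attach}

\subsection{When single edges occur}

The upper bound in (i) follows from Theorem \ref{thm:main} and Remark \ref{rem:examples}. The lower bound follows from Lemma \ref{lem:monotone} and the next lemma.

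\begin{lemma}\label{lem:single}
Under the assumptions of (i), for every large $K$ there is $L$ with $\err_L(K)\ge\exp(-C(\log K)^2)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: many possible roots.} Define $\mathcal S$ recursively: it contains $1$, and it contains each $j$ with $m_j=1$ whose edge goes to $\mathcal S$. Let $Y_j=|\mathcal S\cap[j]|$, and let $J$ be the first time at which $Y_J=K+1$. By \eqref{eq:Z},
\[
\Prob(j\in\mathcal S\mid\FF_{j-1})\ge cY_{j-1}/j.
\]
Conditionally on $m_2=1$, we therefore have
\[
c\,\Ex\sum_{j=3}^J\frac1j\le\Ex\sum_{j=3}^J\frac{Y_j-Y_{j-1}}{Y_{j-1}}\le\sum_{r=2}^K\frac1r\le\log K.
\]
By Markov's inequality, there is an integer $y\asymp\log K$ with $\Prob(J\le e^y\mid m_2=1)\ge1/2$. Put $L=\lfloor e^y\rfloor$.

Call a history of length $L$ \emph{good} if $m_2=1$, $Y_L\ge K+1$, and all its increasing paths have fewer than $C_1y$ edges. By Lemma \ref{lem:increasing} with $q=1$, good histories have total probability at least $\Prob(m=1)/4$ when $K$ is large.

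\textbf{Step 2: changing the root.} Let $H$ be good and let $v\in\mathcal S\cap[L]$. Let $1=x_0<\dots<x_k=v$ be the path to $v$ in $\mathcal S$. Define a history $H_v$ as follows. First create this path in the order $x_k,\dots,x_0$. Then add the other vertices in their original order, with their original targets. It produces the same graph, with root $v$. We claim that
\begin{equation}\label{eq:reroot}
\Prob(H_v)\ge L^{-Ck}\,\Prob(H).
\end{equation}

We may assume $k\ge1$. Every path vertex has initial degree one in both histories, so the first two products in \eqref{eq:history} are unchanged. Consider an edge brought by a vertex $j\ge3$ outside the path. When it is attached in $H_v$, there are at most $k$ more vertices present than at the same moment in $H$, each of degree at most two. The only other possible difference is that the last path vertex older than $j$ has one more edge. Since the increments of $f$ are bounded above, the denominator grows by at most $Ck$.

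By \eqref{eq:Z}, these changes multiply the product of the denominators by at most
\[
\prod_{j=3}^L\Big(1+\frac{Ck}{j-1}\Big)^M\le L^{CMk}.
\]
The remaining denominators of $H_v$ belong to path edges or to the edge of the original vertex $2$. There are at most $k$ of them, each at most $2AML$. The remaining denominators of $H$ are at least one. This proves \eqref{eq:reroot}.

\textbf{Step 3: counting.} The pair $(H,v)$ can be recovered from $H_v$ and the list of original labels $x_1,\dots,x_k$. So each history arises from at most $L^{C_1y+1}$ pairs. In $H_v$, a given rule misses the root with probability $1-\pi_H(v)$. By \eqref{eq:reroot} and \eqref{eq:miss}, its error is at least
\[
L^{-Cy}\sum_{H\text{ good}}\Prob(H)\sum_{v\in\mathcal S\cap[L]}(1-\pi_H(v))\ge L^{-Cy}\,\Prob(m=1)/4.
\]
Since $\log L\le y\le C\log K$, the lemma follows.
\end{proof}

\subsection{When single edges do not occur}

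Assume now that $m\ge2$ almost surely. We start with the lower bounds.

\begin{lemma}\label{lem:multilower}
As $K\to\infty$, $\err_{K+1}(K)\ge K^{-CK}$. Under the assumptions of (iii), $\err_{K+1}(K)\ge K^{-(\kappa+o(1))K}$.
\end{lemma}

\begin{proof}
Let $m_0$ be the smallest possible value of $m$, and put $L=K+1$. Let $\mathcal A$ be the event that each of the vertices $2,\dots,L$ brings exactly $m_0$ edges and sends them all to one target. On $\mathcal A$, the graph is a tree $\tau$ with every edge repeated $m_0$ times. By \eqref{eq:history} and \eqref{eq:Z}, the probabilities of any two histories in $\mathcal A$ producing $\tau$ differ by a factor of at most $C^L$.

Let $\nu(u)$ count the orderings of the vertices of $\tau$ that begin at $u$ and have connected initial segments. It equals $L!$ divided by the product of the subtree sizes of $\tau$ rooted at $u$; see \cite{SZ}. If $u'$ is adjacent to $u$, and $s$ vertices lie on the side of $u'$, then $\nu(u')/\nu(u)=s/(L-s)$. Along a path with $k$ edges the values of $s$ are distinct. So the product of these ratios is at least $\binom{L-1}k^{-1}\ge2^{-L}$.

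Each history producing $\tau$ corresponds to the same number of orderings, namely the number of automorphisms of $\tau$. Hence \eqref{eq:miss} gives
\[
\err_L(K)\ge C^{-L}\,\Prob(\mathcal A).
\]
Summing over the possible targets at each step and using \eqref{eq:Z},
\[
\Prob(\mathcal A)\ge c^L\prod_{j=3}^L(j-1)j^{-m_0}\ge C^{-L}(L!)^{-(m_0-1)}.
\]
This proves the first claim, and the second when $\kappa=m-1$.

Otherwise $\gamma>0$, and we consider only the history in which all edges go to vertex $1$. Its degree is at least $j/2$ when $j\ge3$ arrives. For any fixed $\gamma'\in(0,\gamma)$ we have $f(k)\ge ck^{\gamma'}$. So $\Prob(\mathcal A)\ge C^{-L}(L!)^{-m(1-\gamma')}$, with $C$ depending on $\gamma'$. Let $\gamma'\uparrow\gamma$.
\end{proof}

Call a pair of vertices \emph{anchored} if they are joined by at least two edges and some third vertex has at least two edges to the pair. Membership in an anchored pair is decided by a ball of radius two. The pair $\{1,2\}$ is anchored by vertex $3$.

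\begin{lemma}\label{lem:anchored}
For large $K$, with probability at least $1-K^{-cK}$, at most $5(M+1)K$ vertices of $\GG_\infty$ belong to anchored pairs.
\end{lemma}

\begin{proof}
Increasing $\alpha$ if necessary, assume $\alpha\ge1/2$. A vertex has at most $M$ older neighbors. So it suffices to show that anchored pairs have at most $5K$ distinct younger ends.

Each anchored pair lies on a bicycle with four edges. Apply Lemma \ref{lem:late} with $q=K$, $h=4$ and $L$ a large fixed power of $K$. Outside an event of probability $K^{-K}$, fewer than $4K$ younger ends exceed $L'=Le^{4C_2}$.

By the first bound of Lemma \ref{lem:subgraph}, applied to stars, the probability that some vertex has $K$ younger neighbors in $[L']$ is at most
\[
L'\big(CK^\alpha(\log L')^{a+1}\big)^K/K!=K^{-(1-\alpha+o(1))K}.
\]
As long as $\max_iD_i(j-1)\le K$, assumption (A1) bounds the conditional probability that $N_j$ has a repeated element by
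\[
\frac C{j^2}\sum_{i<j}D_i(j-1)^{2\alpha}\le\frac{CK^{2\alpha-1}}j.
\]
Here we used $\sum_{i<j}D_i(j-1)\le(M+1)j$. So the probability that $K$ vertices $j\le L'$ have a repeated target while this degree bound holds is at most
\[
(CK^{2\alpha-1}\log L')^K/K!=K^{-(2-2\alpha+o(1))K}.
\]
The younger end of an anchored pair has a repeated target, so the lemma follows.
\end{proof}

Select the vertices in anchored pairs, provided there are at most $5(M+1)K$ of them. This rule has error at most $K^{-cK}$. Together with Lemmas \ref{lem:monotone} and \ref{lem:multilower}, this proves (ii).

\subsection{The exact constant}

Let $m\ge2$ be constant. Define $\CC$ recursively: it contains $1$, and it contains each vertex that sends all its edges to a single vertex of $\CC$. Since an $m$-fold edge uses all the edges of its younger end, $\CC\cap[n]$ is the component of the root in the graph of $m$-fold edges of $\GG_n$.

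\begin{lemma}\label{lem:identify}
The set $\CC\cap[n]$ is determined by the unlabeled graph $\GG_n$.
\end{lemma}

\begin{proof}
It suffices to show that the root of any other history producing $\GG_n$ belongs to $\CC$. In that history, let $u$ be the first vertex of $\CC$, and let $S$ be the set of its predecessors. Suppose that $S$ is nonempty. The initial segment $S\cup\{u\}$ spans $m|S|$ edges.

In the true history, $u$ brings no edge to $S$, because $S\cap\CC=\emptyset$. So all these edges were brought by vertices of $S$, and they account for every edge brought by $S$. The truly oldest vertex of $S$ must then have sent all its edges to $u$. Hence it belongs to $\CC$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cluster}
Under the assumptions of (iii), $\Prob(|\CC|>K)\le K^{-(\kappa+o(1))K}$.
\end{lemma}

\begin{proof}
Fix $\alpha\in(\gamma,1)$ and $\eta\in(0,1/2)$. Then (A1) holds with this $\alpha$, and the constants below may depend on $\alpha$ and $\eta$. If $|\CC|>K$, its first vertices $1<j_1<\dots<j_K$ span a tree of $m$-fold edges. Let $n_0,\dots,n_K$ be their numbers of children in this tree, so that $\sum_sn_s=K$. By Lemma \ref{lem:subgraph}, a given such tree occurs with probability at most
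\[
C^K\prod_{s=0}^K(n_s!)^{\alpha m}\prod_{s=1}^Kj_s^{-m+\eta}.
\]
There are at most $4^K$ vectors $(n_s)$. For each vector and each choice of labels, there are at most $K!/\prod_sn_s!$ trees. Moreover, $\prod_s(n_s!)^{\alpha m-1}\le(K!)^{(\alpha m-1)_+}$. Finally, $j_s\ge s$ gives
\[
\sum_{j_1<\dots<j_K}\prod_sj_s^{-m+\eta}\le(K!)^{-(m-1-2\eta)}\frac1{K!}\Big(\sum_jj^{-1-\eta}\Big)^K\le C^K(K!)^{-m+2\eta}.
\]
Altogether,
\[
\Prob(|\CC|>K)\le C^K(K!)^{-\min\{m-1,\,m(1-\alpha)\}+2\eta}.
\]
Let $\alpha\downarrow\gamma$ and $\eta\downarrow0$.
\end{proof}

Select $\CC\cap[n]$ whenever it has at most $K$ elements. By Lemmas \ref{lem:identify} and \ref{lem:cluster}, together with Lemmas \ref{lem:monotone} and \ref{lem:multilower},
\[
\lim_{n\to\infty}\err_n(K)=\exp\big(-(\kappa+o(1))K\log K\big).
\]
Inverting this relation proves (iii). \qed

\section{Trees: Proof of Theorem \ref{thm:tree}}\label{sec:tree}

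Let $\rho$ be uniform on $[1-\delta,1]$, and include it in $\FF_1$. The edge $\{1,2\}$ divides the tree into two sides. Give weight $\rho$ to each vertex on the side of $1$, and weight one to each vertex on the side of $2$. Each vertex $j\ge3$ joins one older vertex, chosen with probability proportional to weight. The required bounds on the attachment probabilities hold.

Let $X_n$ be the size of the side of $1$ in $\GG_n$. Given $X_n=r$, the two sides are independent uniform attachment trees of sizes $r$ and $n-r$.

\medskip\noindent
\textbf{Step 1: comparison with uniform attachment.} Fix a rule with budget $K$. Let $\mathcal U_n$ be a uniform attachment tree on $[n]$. Let $b_r$ be the expected number of children of its root that have a subtree of size $r$ and are selected by the rule. Then $\sum_rb_r\le K$.

The tree $\mathcal U_n$ is uniform over the $(n-1)!$ increasing trees. To specify such a tree with a distinguished child of the root having a subtree of size $r$, we choose the $r$ labels of that subtree and two increasing trees of sizes $r$ and $n-r$. Since
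\[
\binom{n-1}r\frac{(r-1)!\,(n-r-1)!}{(n-1)!}=\frac1r,
\]
invariance of the rule gives $\Prob(1\text{ is selected}\mid X_n=r)=rb_r$. Therefore
\begin{equation}\label{eq:tree}
\Prob(1\text{ is selected})\le K\max_{r\le n/2}r\,\Prob(X_n=r)+\Prob(X_n>n/2).
\end{equation}

\noindent
\textbf{Step 2: the size of the side of the root.} We use the embedding of Athreya and Karlin \cite{AK}. Given $\rho$, the sizes of the two sides form the jump chain of two independent Yule processes with rates $\rho$ and $1$, each started from one individual. As $\rho<1$ almost surely, $X_n/n\to0$ almost surely. So the last term of \eqref{eq:tree} tends to zero.

Let $s=n-r\ge n/2$. The state $(r,s)$ is visited at most once, and its mean holding time is $1/(\rho r+s)\ge1/n$. Using the geometric marginals of the Yule processes,
\[
\Prob(X_n=r\mid\rho)\le n\int_0^\infty e^{-\rho t}(1-e^{-\rho t})^{r-1}\,e^{-t}(1-e^{-t})^{s-1}\,dt.
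\]
Now $\int_0^\infty e^{-\rho t}(1-e^{-\rho t})^{r-1}d\rho=1/(rt)$. Also $se^{-t}(1-e^{-t})^{s-1}$ is the density of the maximum $W_s$ of $s$ independent standard exponential variables. Averaging over $\rho$ gives
\[
r\,\Prob(X_n=r)\le\frac2\delta\,\Ex[W_s^{-1}].
\]
For $s\ge3$ we have $\Ex[W_s^{-2}]\le\Ex[W_3^{-2}]<\infty$ and $\Prob(W_s\le\frac12\log s)\le e^{-\sqrt s}$. By the Cauchy--Schwarz inequality, $\Ex[W_s^{-1}]\le C/\log s$. Substituting in \eqref{eq:tree},
\[
1-\err_n(K)\le\frac{CK}{\delta\log n}+\Prob(X_n>n/2).
\]
This tends to zero when $K=o(\log n)$. \qed

\end{document}
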